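# Serial versus Joint Recovery of Random Sparse Tensors: The Capacity of a Repeated Measurement Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor sampled along each mode can be decoded one mode at a time, as in the serial method GTCS-S of Friedland, Li and Schonfeld, or by one large $\ell_1$ program, as in Kronecker compressive sensing (KCS). We determine the exact exponential growth rate of the sparsity that each method tolerates. The setting is a fixed real $m\times N$ matrix with the null space property of order one, applied in each of $d\to\infty$ modes. The tensor has a random support of expected size $\beta^d$ and independent symmetric continuous values.

Each method has a critical value of $\beta$, which we call its capacity. For GTCS-S it is a simple function of the zero pattern and the null space order of the matrix. For KCS it is the smaller of a local term and a limit of deterministic convex programs, with no tightness or incoherence assumed. For large Gaussian matrices with $m/N$ tending to a limit in $(0,1)$, the capacities are $1$ and, in probability, $m-N/(2m)+o(1)$. In the other direction, for every $\varepsilon>0$ we construct a matrix for which GTCS-S has capacity at least $m/4$ and unweighted KCS at most $m^\varepsilon$.

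## I. Introduction

Compressive sensing reconstructs a sparse signal from few linear measurements. For a tensor, it is natural to measure by applying a small matrix along every mode. KCS [2] then solves one $\ell_1$ problem for the whole tensor. Friedland, Li and Schonfeld [1] replace it by small problems, solved in series (GTCS-S) or in parallel (GTCS-P). They prove that every $s$-sparse tensor is recovered if each factor has the null space property of order $s$.

They also observe that their measurement count [1, (11)] is very loose, because it treats every fiber as if it carried the entire support. They compare it with a count for KCS that is linear in $s$ up to a logarithm [1, (9)], and identify compression as the main weakness of their methods. This raises two questions. How much sparsity does GTCS-S tolerate when the support is spread out? Is KCS really better?

Worst-case analysis cannot answer them, since a support inside one fiber is limited by a single factor [3]. Structured supports have been studied for matrices with sparse rows and columns [4] and for hierarchical sparsity [5], [6]. For random supports, the guarantees of [7]–[9] require coherence tending to zero, whereas a Kronecker power has the same coherence as its factor. The Gaussian threshold was found in [10]. Universality results for nearly deterministic matrices [11], and for certain deterministic frames [12], concern matrices that behave like random ones. A Kronecker power of a general matrix does not: its threshold can lie exponentially below the Gaussian one. To our knowledge, neither decoder's threshold exponent has been determined for a general factor.

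We determine both exponents when a fixed matrix with the null space property of order one is used in a growing number of modes. The main step shows that, apart from obstructions of bounded size, recovery of an exponentially large support is governed by dual certificates for *single entries*. Two consequences concern [1] directly.

- Unless the factor has equal leverage scores, KCS needs at least $s^{1+c}$ measurements, where $c>0$ depends on the factor. The count [1, (9)] is then insufficient even for random supports.
- Neither decoder dominates the other. With $M=m^d$ measurements and a suitable factor, either one can succeed at sparsity $M^{1-\varepsilon}$ while the other fails at sparsity $M^\varepsilon$.

Several ingredients come from earlier work. Kronecker powers of a seed were used for dimension reduction in [13], and limits over tensor powers of normed spaces are studied in [14]. Our sampling argument is Maurey's empirical method, which Rudelson and Vershynin applied to sparse recovery [15]. The duality in Section III-C is of the kind used in optimal design [16]. The example in Section IV-B contains DeVore's matrices [17].

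Section II fixes the model. Section III proves the capacity theorems. Section IV evaluates them on three families of matrices, and Section V concludes.

## II. Background

We write $[N]=\{1,\dots,N\}$, and $z_S$ for the restriction of $z$ to $S$. Unmarked norms are Euclidean or spectral. "With high probability" means with probability tending to one. In Section III, constants may depend on the matrix $U$ and on $\beta$, but not on $d$.

### A. Multilinear algebra

**Definition (seed).** A seed is a matrix $U\in\mathbb R^{m\times N}$ of rank $m<N$, with columns $u_1,\dots,u_N$. A tensor $\mathcal X$ of order $d$ is sampled as $\mathcal X\times_1U\cdots\times_dU$.

We identify $\mathcal X$ with a vector $x$ indexed by $\Omega=[N]^d$. The samples are then $Ax$, where $A=U^{\otimes d}$. Distances in $\Omega$ are Hamming distances.

**Definition (stage-$j$ fiber).** A stage-$j$ fiber is a mode-$j$ fiber of $\mathcal X\times_{j+1}U\cdots\times_dU$. It is indexed by $a\in[N]^{j-1}$ and $y\in[m]^{d-j}$, and its entry at $c\in[N]$ is
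$$\sum_{b\in[N]^{d-j}}x_{(a,c,b)}\prod_iU(y_i,b_i).\tag{1}$$

### B. Compressive sensing

A matrix $B$ *recovers* $x$ if $x$ is the unique minimizer of $\|x'\|_1$ subject to $Bx'=Bx$. Let $S$ be the support of $x$. By [18, Theorem 4.30], recovery is equivalent to each of the following conditions.

1. $|\langle\operatorname{sgn}x,z\rangle|<\|z_{S^c}\|_1$ for all nonzero $z\in\ker B$.
2. The columns in $S$ are independent, and some vector $Y$ in the row space of $B$ equals $\operatorname{sgn}x$ on $S$ and satisfies $|Y|<1$ off $S$.

We call such a $Y$ a *certificate*. By condition 1, recovery depends only on the signed support and is preserved when entries are set to zero.

The matrix has the null space property NSP$_k$ if $\|z_S\|_1<\|z_{S^c}\|_1$ whenever $|S|\le k$ and $0\ne z\in\ker B$. Equivalently, it recovers all $k$-sparse vectors. Its *null space order* is the largest such $k$.

**Definition (random tensor).** Fix $0<\beta\le N$. Each point of $\Omega$ belongs to the support $S$ independently with probability $p=(\beta/N)^d$. The nonzero values are independent and have a common symmetric density.

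**Definition (capacity).** KCS succeeds if $A$ recovers $x$. GTCS-S succeeds if $U$ recovers every stage-$j$ fiber for every $j\in[d]$, so that all subproblems of [1, Theorem III.2] have the correct unique solution. A method has capacity $\beta_0$ if, as $d\to\infty$, its success probability tends to $1$ for each $\beta<\beta_0$ and to $0$ for each $\beta>\beta_0$.

## III. Capacity of modewise sampling

Throughout this section, $U$ is a seed satisfying NSP$_1$. We treat the serial decoder first.

### A. Serial recovery (GTCS-S)

**Theorem III.1.** Let $k$ be the null space order of $U$. Let $\mathcal T$ be the set of tuples in $[N]^{k+1}$, repetitions allowed, whose entries all lie in the support of a single row of $U$. Put $T=|\mathcal T|$. Then GTCS-S has capacity
$$\beta_{\rm S}=N\,T^{-1/(k+1)}.$$

*Proof.* Let $\beta<\beta_{\rm S}$. Failure requires a stage-$j$ fiber with at least $k+1$ nonzero entries. By (1), there are then $k+1$ points of $S$ that agree before coordinate $j$, are distinct at $j$, and form a tuple of $\mathcal T$ in every later coordinate. Since $U$ has no zero column, $T\ge N$. The expected number of these configurations is therefore at most
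$$\sum_jN^{j-1}N^{k+1}T^{d-j}p^{k+1}\le dN^{k+1}(\beta/\beta_{\rm S})^{(k+1)d}\to0.$$

Now let $\beta>\beta_{\rm S}$. Choose a sign pattern on distinct indices $c_0,\dots,c_k$ that $U$ does not recover. Let $n$ be the largest multiple of $T$ not exceeding $d-\sqrt d$, and put $j=d-n$.

Let $\mathcal A\subset\mathcal T^n$ consist of the sequences that use all elements of $\mathcal T$ equally often. Regard its members as tuples $(b^0,\dots,b^k)$ of words in $[N]^n$. Since $|\mathcal A|\ge T^n/(n+1)^T$, we have $p^{k+1}|\mathcal A|\ge1$ for large $d$.

For $J\subset\{0,\dots,k\}$, let $\mathcal A_J$ be the projection of $\mathcal A$ onto the words indexed by $J$. Permutations of the $n$ coordinates act transitively on $\mathcal A$, so every element of $\mathcal A_J$ has $|\mathcal A|/|\mathcal A_J|$ preimages. Also, $|\mathcal A_J|$ depends only on $|J|$. Shearer's inequality [19] says that if a family of sets $J$ covers every index $t$ times, then $|\mathcal A|^t\le\prod_J|\mathcal A_J|$. Applying it to all sets of one size gives
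$$|\mathcal A_J|\ge|\mathcal A|^{|J|/(k+1)}\ge p^{-|J|}.$$

Fix $a\in[N]^{j-1}$. Let $X$ count the members of $\mathcal A$ with $(a,c_t,b^t)\in S$ for all $t$. Sorting pairs of members by the set $J$ of words on which they agree gives
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\sum_J\frac1{p^{|J|}|\mathcal A_J|}\le2^{k+1}.$$
Thus $X>0$ with probability at least $2^{-k-1}$.

Condition on such a support. Choose one counted member, and for each $i$ choose a row $y_i$ whose support contains its $i$th tuple. The entries (1) at $c_0,\dots,c_k$ are nontrivial linear combinations of disjoint sets of values. They are independent, symmetric and almost surely nonzero, so they have the unrecoverable signs with probability $2^{-k-1}$.

Each prefix $a$ therefore causes failure with probability at least $4^{-k-1}$. Different prefixes are independent, and their number tends to infinity. ∎

Note that $T\ge w^{k+1}$, where $w$ is the largest number of nonzeros in a row. NSP$_1$ excludes zero and parallel columns, so $U$ has at least $2N-m$ nonzero entries. Hence
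$$\beta_{\rm S}\le \frac Nw\le\frac{mN}{2N-m}<m.$$
If some row has no zero entry, then $\beta_{\rm S}=1$.

Note also that GTCS-P, run with the constructive decomposition of [1, Section II-A], fails with high probability for every $\beta>1$. Its output has mode-1 rank at most $m$. With high probability each row of the mode-1 unfolding of $\mathcal X$ has at least $N$ nonzeros, and the unfolding then has rank $N$ almost surely.

### B. Joint recovery (KCS)

**Definition (peak matrix).** A peak matrix of order $n$ is a square matrix $W$ indexed by $[N]^n$ whose columns lie in the row space of $U^{\otimes n}$ and which satisfies
$$W(b,b)=1,\qquad|W(a,b)|\le1.$$
It is *strict* if $|W(a,b)|<1$ for $a\neq b$. Its *load* is $\max_a\sum_bW(a,b)^2$.

The certificates of the $N$ unit vectors form a strict peak matrix of order one, and its Kronecker powers are strict as well. Let $\Lambda_n$ be the least load at order $n$. This is the value of a convex program. Kronecker products give $\Lambda_{n+n'}\le\Lambda_n\Lambda_{n'}$, so we may define
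$$\Lambda=\lim_n\Lambda_n^{1/n}=\inf_n\Lambda_n^{1/n}.$$
Let $\kappa$ be the minimum over $n\ge1$ of the null space order of $U^{\otimes n}$. The strict peak matrices show that $\kappa\ge1$.

**Theorem III.2.** KCS has capacity
$$\beta_{\rm J}=\min\{N/\Lambda,\;N^{\kappa/(\kappa+1)}\}.$$
Moreover, for each $\beta<\beta_{\rm J}$ there is $\eta>0$ such that, with high probability,
$$\|z_S\|_1\le(1-\eta)\|z_{S^c}\|_1\qquad\text{for all }z\in\ker A.\tag{2}$$

Thus below capacity every tensor supported on $S$ is recovered, whatever its signs.

We prepare the proof of (2) with two lemmas. Fix $\beta<\beta_{\rm J}$ and choose a peak matrix $W_0$, of some order $n_0$, with load less than $(N/\beta)^{n_0}$. Mixing in a small multiple of a strict peak matrix makes it strict.

We may also assume that its columns span the row space. Indeed, choose a basis among the columns of $U^{\otimes n_0}$, and move the corresponding columns of $W_0$ a fraction $t$ of the way toward the dual basis. The diagonal is unchanged. The determinant on the basis indices is a polynomial in $t$ that equals $1$ at $t=1$, so it is nonzero for arbitrarily small $t$. In the same way, choose a strict spanning peak matrix $W_1$ of order one.

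Divide the modes into blocks of length $n_0$ and fewer than $n_0$ blocks of length one. Let $W$ be the corresponding Kronecker product of copies of $W_0$ and $W_1$, and let $L$ be its load. For some $\mu\in(0,1)$ and $c>0$,
$$|W(a,b)|\le\mu^{\operatorname{dist}(a,b)},\qquad pL=O(e^{-cd}),\qquad W^\top z=0\ \text{ for }z\in\ker A.\tag{3}$$

Put $r=\lceil\sqrt d\rceil$ and $\omega=\mu^{r/2}$. Let $H$ be obtained from $W$ by setting to zero the entries with $\operatorname{dist}(a,b)\le r$. A ball of radius $O(r)$ has $e^{o(d)}$ points, and we write $V$ for the size of a ball of radius $r$.

The first lemma controls all long-range interactions. It needs no bound on the spectral norm of $W$.

**Lemma III.3.** With probability $1-O(de^{-d})$,
$$\|(H^\top z)_S\|_1\le O(d^2\omega)\,\|z\|_1\qquad\text{for all }z\in\ker A.$$

*Proof.* If $X$ is a sum of independent variables in $[0,1]$, then $\mathbb Ee^X\le e^{2\mathbb EX}$. Therefore
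$$\mathbb P(X>2\mathbb EX+u)\le e^{-u}.\tag{4}$$
Apply this to $\mu^{-2r}\sum_{b\in S}H(a,b)^2$, whose mean is $o(1)$ by (3). A union bound shows that, except with probability $N^d\exp(2-\mu^{-r})$,
$$\sum_{b\in S}H(a,b)^2\le\omega^2\qquad\text{for all }a.\tag{5}$$

For $1\le j\le\lceil d\log_2N\rceil$, put $n=2^j$ and $\lambda=\omega/n$. To each average $z'$ of $n$ signed coordinate vectors, associate the set
$$\Gamma=\{b:|(H^\top z')_b|>\lambda/2\}.$$
For each $j$ there are at most $(2N^d)^n$ such sets, and they do not depend on $S$. By (4), except with probability $O(de^{-d})$, all of them satisfy
$$|S\cap\Gamma|\le2p|\Gamma|+n\ln(2N^d)+d.\tag{6}$$

Fix $S$ satisfying (5) and (6). Take $z\in\ker A$ with $\|z\|_1=1$, and put $f=H^\top z$. Then $\|f\|_\infty\le\omega$. By (3) we also have $f=-(W-H)^\top z$, so $\|f\|_1\le V$.

Fix $j$. Draw $a_1,\dots,a_n$ independently from the distribution $|z|$, and set
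$$z'=\frac1n\sum_i\operatorname{sgn}(z_{a_i})e_{a_i},\qquad f'=H^\top z'.$$
Then $\mathbb Ef'=f$, and
$$\mathbb E\|f'-f\|^2\le L/n,\qquad\mathbb E\|(f'-f)_S\|^2\le\omega^2/n.$$
By Markov's inequality, some outcome satisfies both bounds with an extra factor $3$. Fix that outcome.

A point of $\Gamma$ has $|f_b|>\lambda/4$ or $|f'_b-f_b|>\lambda/4$. Hence
$$|\Gamma|\le\frac{4V}\lambda+\frac{48L}{\omega\lambda}.$$
A point of $S$ with $|f_b|>\lambda$ either lies in $\Gamma$ or has $|f'_b-f_b|>\lambda/2$. There are at most $12\omega/\lambda$ points of the second kind. With (6), we obtain
$$\lambda\,\#\{b\in S:|f_b|>\lambda\}\le8pV+\frac{96pL}\omega+\omega\ln(2N^d)+\omega d+12\omega=O(d\omega).$$
Sum over the $O(d)$ values of $\lambda$. The entries not exceeding the smallest $\lambda$ contribute at most $\omega$ in total. ∎

The second lemma handles small sets, with constants independent of their diameter.

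**Lemma III.4.** There are $\eta_0>0$ and $C_0$, independent of $d$, with the following property. For every nonempty $C\subset\Omega$ with $|C|\le\kappa$ and every $\sigma\in\{\pm1\}^C$, there is a vector $\gamma$, supported within distance $C_0$ of $C$, such that
$$\|\gamma\|_1\le C_0,\qquad\sigma_b(W\gamma)_b\ge1\ \ (b\in C),\qquad|(W\gamma)_a|\le1-\eta_0\ \ (a\notin C).$$

*Proof.* Otherwise, for each $i$ there is a counterexample $(d,C,\sigma)$ to the constants $\eta_0=1/i$ and $C_0=i$. Label the points, and pass to a subsequence on which $|C|$ is constant and each pairwise distance is bounded or tends to infinity. Then $C$ splits into groups of bounded diameter whose mutual distances tend to infinity.

For a group $G$, let $I$ be the union of the blocks on which its points do not all agree. The size of $I$ is bounded. Since $U^{\otimes|I|}$ has NSP$_\kappa$, the signed pattern that $G$ induces on $[N]^I$ has a certificate. If $I$ is empty, take the sign of the single point.

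Tensor this certificate with the columns of $W_0$ and $W_1$ indexed by the common values of $G$ on the other blocks. Call the result $Y_G$. By the spanning property, $Y_G=W\gamma_G$ for some $\gamma_G$ supported within distance $|I|$ of $G$.

Only finitely many patterns and block structures occur on $I$. Hence $\|\gamma_G\|_1$ is bounded, and there is a fixed $\eta'\in(0,1-\mu]$ such that
$$Y_G=\sigma\text{ on }G,\qquad|Y_G|\le1-\eta'\text{ off }G,\qquad|Y_G(a)|\le\mu^{\operatorname{dist}(a,G)-|I|}.$$
At each point, the groups other than a nearest one contribute $o(1)$, uniformly over $\Omega$. Thus $\gamma=(1+\eta'/2)\sum_G\gamma_G$ eventually satisfies the conclusion with $\eta_0=\eta'/2$ and a fixed $C_0$. This is a contradiction. ∎

*Proof of Theorem III.2.*

**Success for $\beta<\beta_{\rm J}$.** Join two points of $S$ if their distance is at most $3r$. A component with more than $\kappa$ points contains $\kappa+1$ points forming a set of diameter at most $3\kappa r$. The expected number of such sets is at most $N^dp^{\kappa+1}e^{o(d)}\to0$. So with high probability every component has at most $\kappa$ points.

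Let $S^+$ be the $C_0$-neighborhood of $S$. Identifying $[N]$ with $\mathbb Z_N$, we see that $S^+$ is a union of $O(d^{C_0})$ translates of $S$, each distributed like $S$. By Lemma III.3, with high probability,
$$\|(H^\top z)_{S^+}\|_1\le o(1)\|z\|_1\qquad\text{for all }z\in\ker A.\tag{7}$$

Take $z\in\ker A$. For each component $C$, let $\gamma_C$ be given by Lemma III.4 for the signs of $z_C$, with either sign at a zero. Let $B_C$ be the $(r+C_0)$-neighborhood of $C$. For large $d$ these neighborhoods are disjoint.

The vector $(W-H)\gamma_C$ is supported in $B_C$ and differs entrywise from $W\gamma_C$ by at most $C_0\mu^r$. By (3), its inner product with $z$ is $-\langle\gamma_C,H^\top z\rangle$. Consequently
$$\|z_C\|_1\le(1-\eta_0)\|z_{B_C\setminus C}\|_1+C_0\mu^r\|z_{B_C}\|_1+|\langle\gamma_C,H^\top z\rangle|.$$
The vectors $\gamma_C$ have disjoint supports in $S^+$. Summing and using (7) gives
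$$\|z_S\|_1\le(1-\eta_0)\|z_{S^c}\|_1+o(1)\|z\|_1.$$
This proves (2) with $\eta=\eta_0/2$.

**Failure for $\beta>N^{\kappa/(\kappa+1)}$.** For some fixed $n$, the matrix $U^{\otimes n}$ fails to recover a signed pattern on $\kappa+1$ points. Each of the $N^{d-n}$ slices $[N]^n\times\{c\}$ contains this pattern independently with probability $(p/2)^{\kappa+1}$. Since $N^dp^{\kappa+1}\to\infty$, with high probability one of them does. A kernel vector violating condition 1 in that slice extends by zero to a kernel vector of $A$. So $A$ does not recover the pattern, and hence does not recover $x$.

**Failure for $\beta>N/\Lambda$.** Let $\theta$ be the success probability, and assume $\theta>0$. We build a peak matrix of order $d$ by averaging certificates. Put $\xi=\operatorname{sgn}x$. Let $Y=Y(\xi)$ be a certificate when KCS succeeds, and let $Y=0$ otherwise.

Permutations of the modes divide $\Omega$ into at most $(d+1)^N$ orbits. Call an orbit $O$ *large* if $p|O|\ge4/\theta^2$. Success is invariant under these permutations. So for $b$ in a large orbit, and $X=|S\cap O|$,
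$$\frac{\mathbb P(b\in S,\ \text{success})}p=\frac{\mathbb E[X\mathbf 1_{\rm success}]}{\mathbb EX}\ge\theta-(\mathbb EX)^{-1/2}\ge\frac\theta2.$$
For these $b$, define
$$\widetilde W(a,b)=\frac{\mathbb E[\xi_bY_a]}{\mathbb P(b\in S,\ \text{success})}.$$
This column lies in the row space of $A$, equals $1$ at $b$, and is bounded by $1$ in absolute value.

The variables $\xi_b/\sqrt p$ are orthonormal, so Bessel's inequality gives $\sum_b(\mathbb E[\xi_bY_a])^2\le p$. The columns in large orbits therefore contribute at most $4/(p\theta^2)$ to the load.

There are at most $4(d+1)^N/(p\theta^2)$ other columns. Take them from any peak matrix, so that each contributes at most $1$. It follows that
$$\Lambda^d\le\Lambda_d\le\frac{8(d+1)^N}{p\theta^2},\qquad\text{hence}\qquad\theta^2\le8(d+1)^N\Big(\frac N{\beta\Lambda}\Big)^d\to0.\qquad∎$$

### C. Evaluation from a single mode

For a probability vector $\pi$ on $[N]$, define
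$$t_b(\pi)=\min\Big\{\sum_a\pi_aw_a^2:\ w\in\operatorname{row}(U),\ w_b=1\Big\},\qquad\Lambda_*=\sup_\pi\sum_bt_b(\pi).$$
Let $P$ be the orthogonal projection onto the row space of $U$. Its diagonal entries are the *leverage scores*.

**Theorem III.5.** We have
$$\frac Nm\le\frac1N\sum_b\frac1{P_{bb}}\le\Lambda_*\le\Lambda\le\Lambda_1.\tag{8}$$
The number $\Lambda_*$ is the least load at order one when the constraint $|W(a,b)|\le1$ is dropped. If a minimizer of this relaxed problem satisfies the constraint, then $\Lambda=\Lambda_*$. This is always the case when $\Lambda_*\le2$. Finally, $\Lambda=N/m$ if and only if all leverage scores are equal.

*Proof.* For positive $\pi$, least squares gives
$$t_b(\pi)^{-1}=u_b^\top(U\operatorname{diag}(\pi)U^\top)^{-1}u_b,$$
which is multiplicative under Kronecker products. Averaging the squared row norms of a peak matrix against $\pi^{\otimes n}$ therefore gives $\Lambda_n\ge(\sum_bt_b(\pi))^n$. The bound extends to all $\pi$, because mixing in a fraction $\epsilon$ of the uniform vector leaves each $t_b$ at least $(1-\epsilon)t_b(\pi)$. Thus $\Lambda\ge\Lambda_*$.

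The uniform $\pi$ gives the second inequality in (8). The first follows from $\sum_bP_{bb}=m$ and is strict unless the scores are equal. If they are equal, $(N/m)P$ is a peak matrix of load $N/m$.

The load equals $\max_\pi\sum_{a,b}\pi_aW(a,b)^2$, so the minimax theorem identifies the relaxed minimum with $\Lambda_*$. A minimizer that satisfies the constraint gives $\Lambda_1\le\Lambda_*$. Its off-diagonal entries always have square at most $\Lambda_*-1$, which settles the case $\Lambda_*\le2$. ∎

Note that unequal leverage scores force $\beta_{\rm J}<m$. The number of measurements $m^d$ is then a power, strictly greater than one, of the largest recoverable sparsity $\beta_{\rm J}^{\,d+o(d)}$.

## IV. Comparison of the two methods

The examples below are analytic. In each, the capacity is first defined for a fixed seed, and only then is the seed allowed to grow.

### A. Gaussian seeds

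The experiments in [1] use Gaussian factors. For these, KCS misses the dimension bound $m$ by an explicit additive constant.

**Theorem IV.1.** Let $U$ have independent standard Gaussian entries, and let $m,N\to\infty$ with $m/N\to\delta_0\in(0,1)$. With high probability $U$ has NSP$_1$, $\Lambda=\Lambda_*$, and $\beta_{\rm S}=1$. Moreover,
$$\beta_{\rm J}=m-\frac N{2m}+o(1)\qquad\text{in probability}.$$

*Proof.* Put $\delta=m/N$, $\nu=\sqrt{\ln N/N}$ and $\epsilon=N^{-2/5}$. Define $\zeta_a=P_{aa}-\delta$ and $\Pi_{ab}=P_{ab}^2/\delta$. Note that $\sum_a\zeta_a=0$.

**The random projection.** The projection $P$ is uniformly distributed. By concentration on the orthogonal group, the entries of $\sqrt N(P-\delta I)$ are uniformly sub-Gaussian. A fixed principal corner of $P$ has the law of $(G+G')^{-1/2}G(G+G')^{-1/2}$, where $G,G'$ are independent Wishart matrices with $m$ and $N-m$ degrees of freedom. By the central limit theorem, any fixed set of entries of $\sqrt N(P-\delta I)$ on or above the diagonal converges, with all moments, to independent centered normals. Their variances are $2\delta_0(1-\delta_0)$ on the diagonal and $\delta_0(1-\delta_0)$ off it.

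It follows that, with high probability:

- (i) all entries of $P-\delta I$ are $O(\nu)$;
- (ii) $\|\zeta\|^2=2\delta(1-\delta)+o(1)$;
- (iii) $\|\Pi h-\delta h\|\le o(1)\|h\|$ for all $h$ with $\sum_ah_a=0$.

Here (i) is a union bound, and (ii) follows from the first two moments of $\|\zeta\|^2$. For (iii), let $E$ have zero diagonal and off-diagonal entries $P_{ab}^2-\delta(1-\delta)/N$. In $\mathbb E\operatorname{tr}E^4$, each term with four distinct indices is $o(N^{-4})$, and each of the other $O(N^3)$ terms is $O(N^{-4})$. So $\|E\|\to0$ in probability, which together with (i) gives (iii).

**Optimizing $\pi$.** Consider $\pi=(\mathbf 1+h)/N$ with $\sum_ah_a=0$ and $\|h\|_\infty\le\epsilon$. In spectral norm,
$$R:=U^\top\big(U\operatorname{diag}(\mathbf 1+h)U^\top\big)^{-1}U=P-P\operatorname{diag}(h)P+O(\epsilon^2).$$
The minimizers defining $t_b(\pi)$ are the columns of the matrix $W_h(a,b)=R_{ab}/R_{bb}$. Its off-diagonal entries are $O(\epsilon)$, so it is a strict peak matrix.

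Set $\Phi(h)=\sum_b1/R_{bb}=N\sum_bt_b(\pi)$. Since $\partial R_{bb}/\partial h_a=-R_{ab}^2$, the gradient of $\Phi$ has entries $\rho_a=\sum_bW_h(a,b)^2$. Substitute $R_{bb}=\delta+\zeta_b-\delta(\Pi h)_b+O(\epsilon^2)$ into $\rho_a=(R\operatorname{diag}(R_{bb}^{-2})R)_{aa}$. Entrywise, this gives
$$\rho=\delta^{-1}\mathbf 1+\delta^{-2}(I-2\Pi)\zeta-2\delta^{-1}(\Pi-\Pi^2)h+O(\epsilon^2).\tag{9}$$
Integrate from $0$ to $h$, and use (ii), (iii) and $N\epsilon^3\to0$:
$$\Phi(h)=\frac N\delta+\frac{\|\zeta\|^2}{\delta^3}+\frac{1-2\delta}{\delta^2}\langle\zeta,h\rangle-(1-\delta)\|h\|^2+o(1+\|h\|^2).$$
The quadratic part is maximized at a bounded multiple of $\zeta$, which is admissible by (i). Hence a maximizer $h^*$ of $\Phi$ on the admissible set has $\|h^*\|=O(1)$, and
$$\Phi(h^*)=\frac N\delta+\frac{\|\zeta\|^2}{4\delta^4(1-\delta)}+o(1)=\frac N\delta+\frac1{2\delta^3}+o(1).\tag{10}$$

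**The maximizer is interior.** By (i), every row of $\Pi-\delta I$ has norm $O(\nu)$. Also $\|\Pi\|=O(1)$, since $\Pi$ is symmetric and nonnegative with bounded row sums. So at $h^*$, equation (9) reads
$$\rho_a=\delta^{-1}-2(1-\delta)h_a^*+O(\nu).$$
Suppose $|h^*_a|=\epsilon$, and choose $a'$ with $|h^*_{a'}|=O(N^{-1/2})$. As $\nu=o(\epsilon)$, moving $h_a^*$ toward zero and compensating at $a'$ would increase $\Phi$. Therefore $\|h^*\|_\infty<\epsilon$, and all $\rho_a$ are equal.

The load of $W_{h^*}$ is thus $\sum_a\pi_a\rho_a=\sum_bt_b(\pi)\le\Lambda_*$. By (8), $\Lambda=\Lambda_*=\Phi(h^*)/N$. Now (10) gives
$$N/\Lambda=m-\frac1{2\delta}+o(1).$$

**The remaining quantities.** Every Kronecker power of $W_{h^*}$ has off-diagonal entries $O(\epsilon)$. So every $z\in\ker U^{\otimes n}$ satisfies $\|z\|_\infty\le O(\epsilon)\|z\|_1$, uniformly in $n$. This gives NSP$_1$ and $\kappa\ge c/\epsilon$ for some $c>0$. Hence $N^{\kappa/(\kappa+1)}=(1-o(1))N>m$, and Theorem III.2 yields $\beta_{\rm J}=N/\Lambda$. Finally, $U$ has no zero entry, so $\beta_{\rm S}=1$. ∎

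### B. Sparse seeds on which serial recovery wins

The next construction reverses the comparison. Its rows have at most three nonzeros, but the certificates of many columns are forced through the same coordinates.

**Theorem IV.2.** For every $\varepsilon>0$ there are explicit seeds with NSP$_1$ and arbitrarily large $m$ such that
$$\beta_{\rm S}\ge m/4,\qquad\beta_{\rm J}\le m^\varepsilon.$$

*Proof.* Fix an integer $D>4/\varepsilon$, take a large prime $q$, and put $\ell=q^D$. There are $q^{D+1}$ polynomials of degree at most $D$ over $\mathbb F_q$. Each point of $\mathbb F_q^2$ lies on exactly $\ell$ of their graphs, and two graphs share at most $D$ points.

The rows of $U$ are indexed by $(v,i)\in\mathbb F_q^2\times[2\ell]$. For each $v$, assign the indices $\ell+1,\dots,2\ell$ bijectively to the polynomials through $v$, and write $i(v,f)$ for the index of $f$. With $e_{v,0}=0$, the columns are
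$$u_{v,i}=e_{v,i}-e_{v,i-1},\qquad u_f=\frac1\ell\sum_{v\in\operatorname{graph}f}e_{v,i(v,f)}.$$
Thus $m=2q^{D+2}$ and $N=m+q^{D+1}$. The columns $u_{v,i}$ form a basis, so $U$ has rank $m$.

**Serial capacity.** Let $z\in\ker U$, and let $x$ be its restriction to the polynomial columns. Then
$$z_{v,i}=-\frac1\ell\sum_{f\ni v:\ i(v,f)\ge i}x_f.$$
Put $y_v=\sum_{f\ni v}x_f$. The entries with $i\le\ell$ show that $\|z\|_1\ge\|x\|_1+\|y\|_1$. Summing $y_v$ over the graph of $f$ gives $q|x_f|\le\|y\|_1+D\|x\|_1$. Also $|z_{v,i}|\le\|x\|_1/\ell$.

Hence $\|z\|_\infty\le(D/q)\|z\|_1$, and the null space order satisfies $k+1\ge q/(2D)$. Each row has at most three nonzeros, so $T\le3^{k+1}m$. By Theorem III.1,
$$\beta_{\rm S}\ge\frac N{3m^{2D/q}}\ge\frac m4$$
for large $q$.

**Joint capacity.** Let $\pi$ be uniform on the $m$ columns $u_{v,i}$. By telescoping, $\ell u_f$ is a sum of at most $2\ell q$ distinct such columns. If $w$ is in the row space and $w_f=1$, the Cauchy–Schwarz inequality gives $\sum w_{v,i}^2\ge\ell/(2q)$. Therefore $t_f(\pi)\ge1/(4q^3)$, and (8) gives $\Lambda\ge q^{D-2}/4$. By Theorem III.2, $\beta_{\rm J}\le12q^4$, which is at most $m^\varepsilon$ for large $q$. ∎

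Note that both methods receive the same measurements and use the unweighted $\ell_1$ norm, as in [1]. The columns of this seed have unequal norms, and the theorem makes no claim about a reweighted joint decoder.

### C. A seed for which one mode is not enough

The limit in the definition of $\Lambda$ cannot in general be replaced by either $\Lambda_*$ or $\Lambda_1$.

**Theorem IV.3.** Let $U$ be the $(n+1)\times(2n+1)$ seed with columns
$$u_o=e_0,\qquad u_{c_i}=e_i,\qquad u_{b_i}=\tfrac23(e_0+e_i),\qquad i\in[n].$$
Then $U$ has NSP$_1$, and
$$\Lambda_*\le\tfrac{13}4,\qquad\tfrac9{16}n^{1/10}\le\Lambda\le\sqrt{12n+1},\qquad\Lambda_1\ge\tfrac n4.$$

*Proof.* Let $f_0,\dots,f_n$ be the rows of $U$. The vectors $f_0$, $f_i$ and $\frac34(f_0+f_i)$ are certificates for $o$, $c_i$ and $b_i$, which proves NSP$_1$. Without the entrywise constraint we may use $\frac32f_i$ for $b_i$, and the load is then $13/4$. With the constraint, $w_{b_i}=1$ forces $w_o\ge1/2$, so $\Lambda_1\ge n/4$.

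At order two, use products of the certificates above, except that for $(b_i,b_j)$ use
$$\tfrac34(f_i\otimes f_j+f_0\otimes f_j+f_i\otimes f_0).$$
The pair $(f_0,f_i)$ takes only the values $(1,0)$, $(0,1)$, $(\frac23,\frac23)$, $(\frac23,0)$ and $(0,0)$. Substituting these shows that we have a peak matrix.

There are $4n+1$ columns whose index contains $o$. No other column involves $f_0\otimes f_0$, so at most $8n$ of the others are nonzero in a given row. Thus $\Lambda_2\le12n+1$.

For the lower bound, take an optimal peak matrix $W$ of order $d$. For $b\in\{b_1,\dots,b_n\}^d$ and $J\subset[d]$, obtain $b^J$ by writing $o$ on $J$ and replacing each remaining letter $b_i$ by $c_i$. Then
$$1=W(b,b)=(2/3)^d\sum_JW(b^J,b).$$
There are at most $1.39^d$ sets with $|J|\le d/10$, and they contribute $o(1)$. For any other $J$, exactly $n^{|J|}$ words $b$ share each value of $b^J$. The mean of $|W(b^J,b)|$ over $b$ is therefore at most $(\Lambda_dn^{-|J|})^{1/2}$. Averaging over $b$ gives
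$$1-o(1)\le(4/3)^d(\Lambda_dn^{-d/10})^{1/2},$$
and hence $\Lambda\ge\frac9{16}n^{1/10}$. ∎

## V. Conclusion

For every fixed seed with NSP$_1$, we found the exponential rate of random sparsity that GTCS-S and KCS tolerate as the tensor order grows. The serial rate depends on the zero pattern and null space order of the seed. The joint rate depends on bounded obstructions and on how evenly single-entry certificates can be spread over the coordinates. On large Gaussian seeds, the disadvantage of GTCS-S anticipated in [1] is exponential in the order. It is not intrinsic to serial decoding, since suitable sparse seeds reverse it.

The results determine exponents only and do not describe the behavior at capacity. We evaluated $\Lambda$ from a single mode for large Gaussian seeds and under the criteria of Theorem III.5. We do not know a closed form for every seed, or a general bound on how quickly $\Lambda_n^{1/n}$ converges.
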